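\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Tight Bounds on the Waste in Memory-Bounded Collision Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collision in a random function on $N$ points appears after a random number $\tau$ of evaluations, about $\sqrt{\pi N/2}$ on average. An algorithm with limited memory spends further evaluations before it notices and recovers the collision. Bar-On et al.\ proposed to reduce this \emph{waste} by optimal online checkpointing. To our knowledge, lower bounds on the waste were known only for algorithms that treat function values as indivisible objects.

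We determine the tradeoff between waste and memory for all classical algorithms with $S$ bits of memory, where $\log N\ll S\le N^{1/2-\eta}$ for a fixed $\eta>0$, and time is counted in evaluations. The best probability of finding a collision with waste at most $W$ is $\E[\min\{1,SW/(2\tau\log_2S)\}]\pm o(1)$. For merely detecting a collision, the same formula holds without the factor $2$. The optimal expected time for finding one collision is $\sqrt{\pi N/2}\,(1+\Theta(\log S/S))$.

As an application, we consider distinguishing a random function from a random permutation with $Q=\Theta(\sqrt N)$ adaptive queries, which may repeat. In the same range of $S$, the memory bound costs exactly as much advantage as losing a $(\frac12+o(1))\log_2S/S$ fraction of the queries.
\end{abstract}

\section{Introduction and Notation}

The generic way to find a collision in a hash function is to evaluate it until two outputs agree. If all the outputs are stored, the search ends as soon as this happens. For realistic output sizes they cannot be stored, so one iterates the function and keeps a few points of the resulting chain. The chain eventually runs into itself, but this goes unnoticed until it reaches a stored point, and a part of it must then be recomputed to recover the two inputs. These evaluations are the price of having little memory. We ask how small that price can be.

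The first solutions were the cycle finding algorithms of Floyd~\cite{Knuth} and Brent~\cite{Brent}, which waste a constant fraction of their time. With more memory the fraction can be made small, by tables of checkpoints~\cite{SSY}, distinguished points~\cite{QD,vOW}, or stacks~\cite{Nivasch}. Fich~\cite{Fich} proved that with $K$ registers, whose contents can only be copied, compared and advanced, it is $\Omega(1/K)$ in the worst case (see also~\cite{AK}). Bar-On et al.~\cite{BDD}, following Bringmann et al.~\cite{BDNS}, showed that $K$ online checkpoints can keep every gap within $\ln4+o(1)$ times the ideal length, and that this is best possible. They suggested using their schedule to reduce the waste in collision search, and reported an experimental improvement. That suggestion is our starting point.

For unrestricted algorithms, time--memory lower bounds are known for finding many collisions~\cite{DinurMulti}, for nested collisions~\cite{HHL}, and for element distinctness~\cite{BSSV}. Finding a single collision in a random function is usually regarded as having no classical tradeoff~\cite{MZ}, since Floyd's algorithm is optimal up to a constant factor. We show that there is a tradeoff in the waste, and that it can be computed with its leading constant.

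Let $f:[N]\to[N]$ be uniformly random. An \emph{$S$-bit algorithm} has a state in $\{0,1\}^S$, and its \emph{configuration} is the state together with the step number. The configuration determines whether it halts with some output or queries $f$ at some point. The configuration and the answer determine the next state. These rules are arbitrary, and may depend on a free random string of any length. Thus an algorithm is a randomized branching program of width $2^S$. Its time $T$ is the number of queries, counting repeated ones.

Let $x_1,x_2,\ldots$ be the distinct points queried, in order, followed by the unqueried points in increasing order. Let $y_j=f(x_j)$, and let $\tau$ be the first index for which $y_\tau$ equals an earlier value ($\tau=N+1$ if there is none). The distribution of $\tau$ is the same for all algorithms, and with unlimited memory we can stop at time $\tau$. The \emph{waste} is $T-\tau$. An algorithm \emph{detects} a collision if it halts after having queried $x_\tau$, and \emph{finds} a collision if it also outputs $x\ne x'$ with $f(x)=f(x')$.

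Throughout the paper $N\to\infty$, logarithms are binary, and all our results assume that
\begin{equation}\label{eq:range}
S/\log N\to\infty\qquad\text{and}\qquad S\le N^{1/2-\eta}\ \text{ for a fixed }\eta>0 .
\end{equation}
We write
\[
k=S/\log S,\qquad \ell=\lceil\log k\rceil,\qquad U=\sqrt N/k .
\]
Then $S=(1+o(1))k\log k$ and $U\ge N^\eta$.

Our main result (Corollary~\ref{cor:main}) is that for every $W\ge0$, the best probability of succeeding with waste at most $W$ is
\[
\E\Big[\min\Big\{1,\frac{kW}{c\,\tau}\Big\}\Big]\pm o(1),\qquad
\text{where $c=1$ for detecting and $c=2$ for finding.}
\]
In other words, $S$ bits and a waste of $W$ are worth as much as a table of $kW/c$ function values. The lower bound covers algorithms that compress or mix their stored values, use many chains, or use no chains at all. We also show that the optimal expected time for finding a collision is
\[
\sqrt{\pi N/2}\,\big(1+\Theta(\log S/S)\big).
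\]

As in online checkpointing, one may instead ask for waste proportional to the elapsed time. Call an algorithm \emph{$q$-efficient} if with probability $1-o(1)$ it succeeds with waste at most $q\tau/k$. The optimal efficiency of detection is exactly $1$. There is no online penalty of $\ln4$ here, because a checkpoint used only for detection can be spread over many points. For finding, we place the optimal efficiency between $2$ and $2\ln4$. We do not determine this constant, or the one in the expected time. Finally, we determine the effect of memory on the PRP/PRF switching lemma at the birthday bound, when queries may repeat (Theorem~\ref{thm:switch}).

Our algorithms combine distinguished points with fingerprint sets~\cite{CFGMW} and the schedule of~\cite{BDD}. The lower bounds view the memory as advice for inverting earlier answers. They build on the compression arguments of Yao~\cite{Yao} and Gennaro and Trevisan~\cite{GT}, and on the random subset technique of De, Trevisan and Tulsiani~\cite{DTT}. The exact constants come from an additional observation: at a typical moment, an algorithm with small waste almost never halts or returns to an old point when given a random answer.

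Section~\ref{sec:basic} collects two sampling facts. Section~\ref{sec:upper} presents the algorithms, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:switch} treats the switching lemma, and Section~\ref{sec:open} lists what remains open.

\section{Basic Observations}\label{sec:basic}

Fix a deterministic algorithm. Each $x_j$ is determined by $y_1,\ldots,y_{j-1}$, so the $y_j$ are independent and uniform. Hence
\[
\Pr[\tau>t]=\prod_{i<t}\Big(1-\frac iN\Big),\qquad
\Pr[\tau=t+1]=\frac tN\Pr[\tau>t],\qquad
\E\tau=\sqrt{\pi N/2}+O(1).
\]
In particular $\Pr[\tau\le t]\le t^2/N$ and $\Pr[\tau>t]\le e^{-t(t-1)/2N}$, while $\Pr[\tau>t]=\Omega(1)$ for $t=O(\sqrt N)$. Let $\mu<\tau$ be the index with $y_\mu=y_\tau$, and put $\lambda=\tau-\mu$. Given $\tau$, the sequence $y_1,\ldots,y_{\tau-1}$ is a uniform sequence of distinct values, and $\mu$ is uniform and independent of it.

We write $\Pr_t$ and $\E_t$ for conditioning on $\tau>t$. Let $v_t$ be the configuration in which the algorithm is about to query $x_{t+1}$ for the first time, if it ever does. For a configuration $v$ that queries a point $x$, the \emph{continuation} $R(v,y,f)$ is the execution from $v$ in which $x$ is answered by $y$ and all other points by $f$. We do not count the initial query among its queries.

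\begin{property}\label{prop:plant}
Draw $f$ from $\Pr_t$, run the algorithm until $v_t$, and continue with $R(v_t,y,f)$. If $y$ is uniform in $[N]$, the result is distributed as a real execution given $\tau>t$. If $y=y_i$ for a uniform $i\in[t]$, it is distributed as a real execution given $\tau=t+1$.
\end{property}
\begin{proof}
Under both conditions $y_1,\ldots,y_t$ is a uniform sequence of distinct values, and $f$ is uniform outside $x_1,\ldots,x_{t+1}$. The two choices of $y$ are the respective conditional distributions of $y_{t+1}$.
\end{proof}

The second observation separates a few answers from the rest of $f$. Fix $Z\subseteq[N]$ and $J\subseteq\{1,\ldots,|Z|\}$ with $|J|=m$. List the points of $Z$ in the order in which they appear in $x_1,\ldots,x_N$, and let $e_1,\ldots,e_m$ be those whose ranks are in $J$. Choose a uniform function $f_0$ and independent uniform values $z_1,\ldots,z_m$. Generate $x_1,x_2,\ldots$, answering each $e_a$ by $z_a$ and all other points by $f_0$. Let $f_a$ be $f_0$ with its values at $e_1,\ldots,e_a$ replaced by $z_1,\ldots,z_a$. The \emph{density} of a set $Y\subseteq[N]$ is $|Y|/N$.

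\begin{property}\label{prop:resample}
The function $f=f_m$ is uniform, and both $e_a$ and $f_{a-1}$ are determined by $f_0,z_1,\ldots,z_{a-1}$. Suppose that each $Y_a\subseteq[N]$ is determined by the same data. Then the probability that $z_a\in Y_a$ for all $a$, and that the $Y_a$ have average density at most $\epsilon$, is at most $\epsilon^m$.
\end{property}
\begin{proof}
Each new point receives an independent uniform answer, and $e_a$ is reached before $z_a$ is used. This proves the first sentence. The product $\prod_a\mathbf 1[z_a\in Y_a]\,N/|Y_a|$, with $0/0=0$, has expectation at most $1$. On the stated event it is at least $\epsilon^{-m}$, by the inequality of arithmetic and geometric means. Apply Markov's inequality.
\end{proof}

\section{Asymptotically Optimal Upper Bounds}\label{sec:upper}

\subsection{Finding a collision with short checkpoints}\label{sec:find}

A \emph{$K$-schedule} is a sequence of sets $P_j\subseteq[j]$ with $1\in P_j$, $|P_j|\le K$ and $P_{j+1}\subseteq P_j\cup\{j+1\}$. Its \emph{gaps} at time $j$ are the closed intervals between consecutive elements of $P_j\cup\{j\}$. We turn any schedule into a collision finder.

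Fix $b\in\{2,3\}$, and let $h=\lceil U/\ell^2\rceil$, $H=\lceil\ell\sqrt N\rceil$ and $B=\lceil k^b\ell^{14}\rceil$. Call the first $\theta N=\lceil\ell^3N/h\rceil$ values \emph{distinguished}, and split them into at most $B$ intervals, called \emph{buckets}, of size at most $s=\lceil\theta N/B\rceil$. Let $g$ map each distinguished value to the first element of its bucket and fix all other values. The \emph{walk} is at the point $1$ at time $1$, and moves by $g\circ f$. Its distinguished points are called \emph{marks}. A mark is specified by $\lceil\log B\rceil=(b+o(1))\log k$ bits.

The algorithm \textsc{Find} follows the walk. At time $j$ it holds an ordered \emph{list} containing, for each $p\in P_j$, the last mark at or before time $p$. It also holds a \emph{buffer} of the last $\ell^8$ marks, each with its predecessor mark. When it reaches a mark, it applies the following rules before updating the list.
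\begin{enumerate}
\item If the mark is in the buffer, stop.
\item Otherwise add it to the buffer. If it is in the list, restart the walk from the entry preceding its first occurrence there, and stop at the first mark that is in the buffer. The buffer is not updated during this replay.
\end{enumerate}
Either way we obtain a mark with two predecessors. We measure the distance from each predecessor to this mark, advance the farther one to equal distance, and advance both together until their images under $f$ agree. The memory used is $K\lceil\log B\rceil+O(\ell^9+\log N)$, so $S$ bits allow
\[
K=(1-o(1))k/b .
\]

Call $f$ \emph{regular} if:
\begin{itemize}
\item[(a)] $\tau\le H$;
\item[(b)] no two different values among $y_1,\ldots,y_H$ share a bucket, and none lies in the first bucket;
\item[(c)] any $h$ consecutive terms of $y_1,\ldots,y_H$ include between $1$ and $3\ell^3$ distinguished ones;
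\item[(d)] $\lambda\ge h$.
\end{itemize}
Condition (a) fails with probability $e^{-\Omega(\ell^2)}$. Since $\theta H=O(k\ell^6)$, condition (b) fails with probability at most $H^2\theta(s-1)/N+Hs/N=O(k^{2-b}/\ell^2)$. Chernoff's bound, applied to $O(k\ell^3)$ blocks of length $\lfloor h/2\rfloor$, shows that (c) fails with probability $e^{-\Omega(\ell^3)}$. Condition (d) fails with probability at most $\sum_t\Pr[\tau>t]\,h/N=O(1/(k\ell^2))$. Thus $f$ is regular except with probability $O(k^{2-b}/\ell^2)$.

\begin{proposition}\label{prop:find}
Let $f$ be regular, and let $\Delta$ be an integer with $h\le\Delta\le\ell^2U$. Suppose that at time $\tau+2\Delta$ every gap meeting $[\mu,\mu+h]$ has length at most $\Delta$. Then \textsc{Find} outputs a collision with waste at most $\Delta+O(h)$.
\end{proposition}
\begin{proof}
By (a) and (b), the walk has the tail $x_1,\ldots,x_\mu$ and the cycle $x_{\mu+1},\ldots,x_\tau$. By (c) and (d), the first mark $d$ on the cycle occurs at a time $j\in[\mu+1,\mu+h]$, and consecutive marks are always at most $2h$ steps apart. The mark $d$ has one predecessor on the tail and one on the cycle. Given these two, the final phase recovers $x_\mu,x_\tau$ with $O(h)$ queries.

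No match occurs before $d$ recurs. If the cycle has at most $\ell^8$ marks, rule~1 applies at that moment and the waste is $O(h)$. Otherwise rule~1 never applies, and (c) gives $\lambda\ge(\ell^5/3-1)h>4\Delta$.

In the latter case, take the gap $[p,p']$ at time $\tau+2\Delta$ with $p<j\le p'$. Then $p'-p\le\Delta$ and $p'<\tau-h$, so the entries of $p$ and $p'$ are in the list throughout $[\tau,\tau+2\Delta]$. The entry of $p'$ is a cycle mark, which recurs by time $p'+\lambda\le\tau+2\Delta$. Hence rule~2 finds a match within $p'+\lambda=\tau+p'-\mu$ queries.

The matched entry was created by time $\tau$, since a later entry holds either the last mark of the first round or a mark already passed in the second. A cycle mark preceding it in the list would have been matched earlier. So the replay starts from a tail mark, no older than the entry of $p$, and reaches $d$ within $j-p+h\le\mu-p+2h$ queries.

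At most $3\ell^3(\Delta/h+2)<\ell^8$ marks were passed after time $\tau$. Therefore the buffer contains $d$ with its predecessor on the cycle. It contains no tail marks, so the replay stops exactly at $d$. The waste is at most $(p'-\mu)+(\mu-p+2h)+O(h)\le\Delta+O(h)$.
\end{proof}

\begin{theorem}\label{thm:find}
Assume~\eqref{eq:range}. Each of the following is achieved by some $S$-bit algorithm.
\begin{itemize}
\item[(i)] For a given $W$, it finds a collision with waste at most $W$ with probability at least $\E[\min\{1,kW/(2\tau)\}]-o(1)$.
\item[(ii)] It is a $(2\ln4+o(1))$-efficient collision finder.
\item[(iii)] It always outputs a collision or correctly reports that there is none, and $\E T\le(1+(3\ln4+o(1))/k)\,\E\tau$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The expectation is $o(1)$ at $W=U/\ell$ and $1-o(1)$ at $W=\ell U$, so we may assume $U/\ell\le W\le\ell U$. Take $b=2$ and $\Delta=\lfloor W-h\sqrt\ell\rfloor=(1-o(1))W$. Place checkpoints at times $1,1+\Delta,\ldots,1+(K-1)\Delta$ and never move them. Proposition~\ref{prop:find} applies whenever $f$ is regular and $\mu\le(K-1)\Delta-h=(1-o(1))kW/2$. The claim follows because $\mu$ is uniform given $\tau$.

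(ii) Bar-On et al.~\cite[Section~4]{BDD} construct an online placement of $K-1$ checkpoints in continuous time whose gaps, at every time $j$ after its initial snapshot is complete, have length at most $(\ln4+o(1))j/K$. Scale it so that the initial snapshot is complete at time $\sqrt N/\ell$, round its times up, and add a checkpoint at time $1$. We get a $K$-schedule with gaps of length at most $(\ln4+o(1))\max\{j,\sqrt N/\ell\}/K$. By Proposition~\ref{prop:find}, the waste for regular $f$ is at most
\begin{equation}\label{eq:online}
(b\ln4+o(1))\max\{\tau,\sqrt N/\ell\}/k .
\end{equation}
Take $b=2$, and recall that $\tau\ge\sqrt N/\ell$ with probability $1-o(1)$.

(iii) Use the same schedule with $b=3$, abort after $2H$ queries, and verify the output. In case of failure, make up to $N$ independent trials, each running Floyd's algorithm for $O(\sqrt N)$ queries on $\pi\circ f$, where $\pi$ is a random permutation read from the random string. If all of them fail, search exhaustively with $O(N^2)$ queries.

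The number of values with at least two preimages has mean $(1-2/e+o(1))N$. By the bounded differences inequality, $f$ has $N/4$ disjoint colliding pairs except with probability $e^{-\Omega(N)}$. Fix such an $f$. Until a value of $f$ repeats, the points that a trial visits after its starting point are a uniform sample without replacement. A sample of $\sqrt N$ points contains one of the pairs with probability $\Omega(1)$, by inclusion--exclusion, and contains the starting point with probability $o(1)$. So each trial succeeds with probability $\Omega(1)$.

Consequently, irregular functions contribute $O(H/(k\ell^2))+o(1)=o(U)$ to $\E T$. Regular functions are covered by~\eqref{eq:online}.
\end{proof}

\subsection{Detecting a collision with fractional checkpoints}

A checkpoint used only for detection never has to be reconstructed. We can therefore replace it by $r$ fingerprints of about $(\log k)/r$ bits each, and thin these out gradually.

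Let $r=\lceil\ell^{1/4}\rceil$, and let $\theta_1\ge\theta_2\ge\cdots$ be numbers in $[1/U,r^2/U]$. In this subsection the buckets are consecutive intervals of $[N]$ of size $s=\lfloor\sqrt N\,k^{-1/r}/(2r+2)\rfloor$. The first $\lceil\theta_jN/s\rceil$ buckets, and the values in them, are \emph{active} at step $j$.

The algorithm \textsc{Detect} iterates $f$ from a fixed point, and keeps a set $M$ of at most $n=\lfloor(r+1)k\rfloor$ buckets. It discards a bucket when it ceases to be active, and ignores inactive values. An active value is a \emph{hit} if its bucket is in $M$. Otherwise it is a \emph{miss}, and its bucket is inserted unless $M$ is full. The algorithm halts after $r$ hits with no miss between them.

\begin{theorem}\label{thm:detect}
Assume~\eqref{eq:range}. There is a $(1+o(1))$-efficient $S$-bit collision detector. Moreover, for each $W$ there is an $S$-bit algorithm that detects a collision with waste at most $W$ with probability at least $\E[\min\{1,kW/\tau\}]-o(1)$.
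\end{theorem}
\begin{proof}
Only $O(r^3k^{1+1/r})$ buckets are ever active. As an unordered set, $M$ thus takes $n((\log k)/r+O(\log r))=(1+o(1))k\log k$ bits. To fit into $S$ bits we replace $k$ by $(1-o(1))k$, which does not affect the claims.

With probability $1-o(1)$ we have $\sqrt N/r\le\tau\le r\sqrt N$ and $\lambda\ge3rU$, and the chain does not return to its starting point. Up to step $\tau$ the algorithm then reads $y_1,y_2,\ldots$, so we can bound the probability of events in these steps by feeding it $r\sqrt N$ independent values.

Whatever the past, an active value is a hit with probability at most $ns/(\theta_jN)\le k^{-1/r}/2$. The expected number of active values is $O(r^3k)$. Hence the algorithm halts too early with probability $O(r^3k)\cdot(k^{-1/r}/2)^r=o(1)$.

Fix $0<\gamma<1$ and let $d=\lfloor(1+\gamma)r/\theta_\tau\rfloor\le2rU$. Both sequences chosen below satisfy $\theta_{\tau+d}=(1-o(1))\theta_\tau$. Steps $\tau,\ldots,\tau+d$ repeat the values $y_\mu,\ldots,y_{\mu+d}$, which given $\tau$ and $\mu$ are a uniform sample without replacement. By Chebyshev's inequality, at least $r$ of them are active at step $\tau+d$ with probability $1-o(1)$. A value that is active when it recurs has been active since it was first seen. So if no insertion was refused up to step $\mu+d$, these steps contain no miss, and the waste is at most $d$.

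For the first claim, let $\theta_j$ be the point of $[1/U,r^2/U]$ nearest to $rk/j$. Then $d\le(1+\gamma)\tau/k$. Cover $[\sqrt N/r,r\sqrt N]$ by $O(r\log r)$ intervals $[j_1,j_2]$ with $j_2\le(1+1/(3r))j_1$. The number of values among the first $j_2$ that are active at step $j_1$ is binomial with mean at most $(r+\frac12)k$. It exceeds $n$ with probability $O(r/k)$. These counts bound the number of buckets we need to hold at all steps up to $r\sqrt N$, since $\theta_j$ is constant before $\sqrt N/r$. So with probability $1-o(1)$ no insertion is refused.

For the second claim we may assume $U/r\le W\le rU$. Take $\theta_j=r/W$, so that $d\le(1+\gamma)W$. By the same binomial estimate, with probability $1-o(1)$ no insertion is refused in the first $kW$ steps. It thus suffices that $\mu\le(k-2)W$. Apply this with $W/(1+\gamma)$ in place of $W$. Both claims follow by letting $\gamma$ tend to $0$ slowly.
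\end{proof}

\section{Asymptotically Optimal Lower Bounds}\label{sec:lower}

In this section \emph{success} means detecting a collision if $c=1$, and finding one if $c=2$. We allow the waste budget to depend on $\tau$.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}. For every $S$-bit algorithm and every nonnegative function $W$, the probability of success with waste at most $W(\tau)$ is at most
\[
\E\Big[\min\Big\{1,\frac{k\,W(\tau)}{c\,\tau}\Big\}\Big]+o(1),
\]
where the error term depends neither on the algorithm nor on $W$.
\end{theorem}

Here is the idea. In a typical window of $O(U)$ steps, the algorithm halts or does substantial recomputation with probability about $1/k$. Making it do so in response to a particular old value therefore costs $\log k$ bits. Making it return to the correct one of about $k$ places costs $\log k$ more.

\subsection{How many old values can be recognized}

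Fix a constant $0<\delta<1$ and a deterministic algorithm with $O(N2^S)=2^{(1+o(1))S}$ reachable configurations. Let $t,u$ be integers with
\[
\delta\sqrt N\le t\le\sqrt N/\delta,\qquad \delta t/k\le u\le3t/k .
\]
Call $x_1,\ldots,x_t$ \emph{old}, and cut every continuation after $u$ queries. When $v_t$ exists, let $\beta_t$ be the average over $y\in[N]$ of
\[
\mathbf 1[R(v_t,y,f)\text{ halts}]+\frac1u\,\#\{\text{queries of $R(v_t,y,f)$ to old points}\}.
\]
Let $G$ be the set of $i\le t$ such that $R(v_t,y_i,f)$ queries $x_i$. If $c=1$, we also include every $i\le t$ for which it halts.

\begin{lemma}\label{lem:main}
Call $f$ \emph{bad} if $v_t$ exists, $\beta_t\le\ell/k$ and $|G|\ge(1+\delta)uk/c$. Then $\Pr_t[f\text{ is bad}]=o(1)$, uniformly in $t$, $u$ and the algorithm.
\end{lemma}
\begin{proof}
Since $\Pr[\tau>t]=\Omega(1)$, it suffices to consider a uniform $f$. Let $C=\lceil\sqrt\ell\,\rceil$, $\theta=C/u$ and $\gamma=\delta/10$. Let $Z$ contain each point of $[N]$ independently with probability $\theta$. We show that a bad $f$ usually has a short certificate relative to $Z$, and that certificates are unlikely to exist.

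For each bad $f$, the following hold together with probability at least $1/2$ over $Z$.
\begin{enumerate}
\item At most $8\theta t=O(Ck)$ old points lie in $Z$.
\item The set $Y$ of those $y$ for which $R(v_t,y,f)$ halts or queries an old point of $Z$ has density at most $8C\ell/k$.
\item There are at least $(1-\gamma)\theta|G|$ indices $i\in G$ such that $x_i\in Z$ and $R(v_t,y_i,f)$ queries at most $(1+\gamma)C$ other points of $Z$.
\end{enumerate}
Indeed, the expected density of $Y$ is at most $C\beta_t$, so by Markov's inequality each of the first two fails with probability at most $1/8$. For the third, the number of $i\in G$ with $x_i\in Z$ is binomial with mean $\theta|G|\to\infty$. Given $x_i\in Z$, the number of other points of $Z$ in its continuation has mean and variance at most $C$, so it exceeds $(1+\gamma)C$ with probability at most $1/(\gamma^2C)=o(1)$. By the inequalities of Chebyshev and Markov, the third statement fails with probability $o(1)$.

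Among the indices in the third statement, repeatedly select the smallest remaining one, and discard those whose points its continuation queries. The number selected is at least
\[
\frac{(1-\gamma)\theta|G|}{(1+\gamma)C+1}\ \ge\ m:=\Big\lceil\Big(1+\frac\delta4\Big)\frac kc\Big\rceil .
\]
Let $e_1,\ldots,e_m$ be the first $m$ selected points, and let $J$ be the set of their ranks in $Z$, as in Property~\ref{prop:resample}. We call $(v_t,J)$ a \emph{certificate} for $f$. By the first statement, there are at most $2^{(1+o(1))S}\cdot2^{O(Ck)}=2^{(1+o(1))S}$ possible certificates.

Now fix $Z$ and a pair $(v,J)$, and generate $f$ as in Property~\ref{prop:resample}. Let $Y_a$ be the set of those $y$ for which $R(v,y,f_{a-1})$ queries $e_a$ (or, if $c=1$, halts), having by then queried at most $2C$ distinct points of $Z$. This set is determined by $f_0,z_1,\ldots,z_{a-1}$. Suppose that $(v,J)$ is a certificate for $f$. We make three observations.

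First, $z_a\in Y_a$. The continuation $R(v,z_a,f)$ avoids $e_{a+1},\ldots,e_m$ by our selection, so it coincides with $R(v,z_a,f_{a-1})$ until it queries $e_a$. It belongs to an index of $G$, and queries at most $(1+\gamma)C+1\le2C$ points of $Z$.

Second, $Y_a\subseteq Y$. If $y\notin Y$, then $R(v,y,f)$ avoids $e_1,\ldots,e_m$ and does not halt, so the same is true of $R(v,y,f_{a-1})$.

Third, each $y$ lies in at most $4^C$ of the sets $Y_a$. At every point, $f_{a-1}$ agrees with $f_0$ or with $f$, and these two agree outside $Z$. Thus, as $a$ varies, the continuations of $y$ branch only when a new point of $Z$ is answered, and then in at most two ways. There are at most $2^{j-1}$ possibilities for the $j$-th such point. Sum over $j\le2C$, and recall that the $e_a$ are distinct.

The average density of the $Y_a$ is therefore at most $8C\ell/k$ if $c=1$, and at most $4^C\cdot8C\ell/(km)$ if $c=2$. (The third observation is claimed and used only for $c=2$, where membership in $Y_a$ requires a query to $e_a$.) In both cases this is $k^{-c+o(1)}$. By Property~\ref{prop:resample}, the pair $(v,J)$ is a certificate with probability at most
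\[
k^{-(c-o(1))m}\le2^{-(1+\delta/4-o(1))S}.
\]
By the union bound, for every $Z$ a certificate exists with probability $o(1)$. The probability that $f$ is bad is at most twice as large.
\end{proof}

\subsection{The tradeoff between waste and memory}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By fixing the random string we may assume that the algorithm is deterministic. Fix $\delta$, and let $I$ be the set of integers $t\in[\delta\sqrt N,\sqrt N/\delta]$ with $W(t+1)<c(t+1)/k$. It suffices to treat $\tau=t+1$ for $t\in I$. Indeed, $\tau-1$ is outside this interval with probability $O(\delta)$, and for the other $t$ in the interval the minimum in the theorem equals $1$.

Stop the algorithm after $N$ queries. If $c=2$, let it also query its two output points just before halting. The successes under consideration are preserved, with at most two more queries. For $t\in I$ we apply Lemma~\ref{lem:main} with
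\[
u_t=\big\lceil\max\{W(t+1)+2,\ \delta t/k\}\big\rceil,\qquad\text{so that}\qquad \delta^2U\le u_t\le3t/k\le w:=3U/\delta .
\]

We first show that $\beta_t$ is usually small. Let $A_t$ be the event that $v_t$ exists and is preceded by at most $w$ repeated queries. On $A_t$, consider the at most $u_t$ queries that follow the first query to $x_{t+1}$ in the real execution. Let $b_t$ be the number of repeated queries among them divided by $u_t$, plus $1$ if the algorithm halts within them. Off $A_t$, let $b_t=0$.

Only the first $2w$ repeated queries of an execution are ever counted, each for at most $w$ values of $t$. The halt is counted at most $w+1$ times. So in every execution
\[
\sum_{t\in I}b_t\le w+1+\frac{2w^2}{\delta^2U}=O(U).
\]
Property~\ref{prop:plant} gives $\Pr[\tau>t]\,\E_t[\mathbf 1_{A_t}\beta_t]\le\E b_t$. By Markov's inequality,
\begin{equation}\label{eq:quiet}
\sum_{t\in I}\Pr[\tau=t+1]\,{\Pr}_t[A_t,\ \beta_t>\ell/k]
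\le\frac1{\delta\sqrt N}\cdot\frac k\ell\cdot O(U)=o(1).
\end{equation}

Now condition on $\tau=t+1$, that is, continue from $v_t$ with a random $y_i$. Success within the budget implies that $A_t$ holds and that the continuation halts within $u_t$ queries. For $c=1$ this means $i\in G$. For $c=2$, either the output is $\{x_i,x_{t+1}\}$, and again $i\in G$, or one of the next $u_t$ new points creates a second collision. The latter has probability at most $u_t(t+1+u_t)/N=o(1)$. By Lemma~\ref{lem:main}, the conditional probability of success is at most
\[
\frac{(1+\delta)u_tk}{ct}+{\Pr}_t[A_t,\ \beta_t>\ell/k]+o(1).
\]
The first term is at most $kW(t+1)/(c(t+1))+3\delta+o(1)$. Average over $t$, use~\eqref{eq:quiet}, and let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume~\eqref{eq:range}. Among all $S$-bit algorithms:
\begin{itemize}
\item[(i)] For every $W=W(N)\ge0$, the best probability of success with waste at most $W$ is $\E[\min\{1,kW/(c\tau)\}]\pm o(1)$, with $c=1$ for detecting and $c=2$ for finding.
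\item[(ii)] The infimum of the achievable constant efficiencies is $1$ for detecting, and lies in $[2,2\ln4]$ for finding.
\item[(iii)] The best expected time of an always correct collision finder is
\[
\sqrt{\pi N/2}\,\Big(1+\kappa\,\frac{\log S}S\Big),\qquad 1-o(1)\le\kappa\le3\ln4+o(1).
\]
\end{itemize}
\end{corollary}
\begin{proof}
The algorithms are given by Theorems~\ref{thm:find} and~\ref{thm:detect}. The converse in (i) is Theorem~\ref{thm:lower} for a constant function. With $W(\tau)=q\tau/k$ it bounds the success probability by $q/c+o(1)$, which gives (ii).

An always correct algorithm must query both points that it outputs, and must query all points before reporting that there is no collision. So $T\ge\tau-1$, and it finds a collision unless $f$ is a permutation, which has probability $o(1)$. For every constant $L$, Theorem~\ref{thm:lower} gives
\[
\E[T-\tau]\ge\int_0^{LU}\E\Big[\max\Big\{0,1-\frac{kW}{2\tau}\Big\}\Big]dW-o(U)
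\ge\E\Big[\frac\tau k\,\mathbf 1[2\tau\le L\sqrt N]\Big]-o(U).
\]
Letting $L\to\infty$ yields $\E[T-\tau]\ge(1-o(1))\E\tau/k$. The $O(1)$ error in $\E\tau$ is $o(U)$, so (iii) follows.
\end{proof}

\section{An Application to the Switching Lemma}\label{sec:switch}

The \emph{advantage} of an algorithm is the probability that it accepts a random function minus the probability that it accepts a random permutation. With $Q$ queries and unlimited memory, the best advantage is $p(Q)=\Pr[\tau\le Q]$. Jaeger and Tessaro~\cite{JT} and Dinur~\cite{DinurStream} studied $S$-bit algorithms that never repeat a query, for which Dinur proved the bound $O(QS\log Q/N)$. If queries may repeat, cycle finding attains $p(Q)$ up to a constant factor. We determine how much is really lost.

\begin{theorem}\label{thm:switch}
Assume~\eqref{eq:range} and $Q=\Theta(\sqrt N)$. The best advantage of an $S$-bit algorithm making at most $Q$ queries is
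\[
p(Q)-\Big(\frac12+o(1)\Big)\frac{Q\log S}{S}\,\Pr[\tau=Q].
\]
\end{theorem}

For $j=O(Q/k)$ we have $\Pr[\tau=Q-j]=(1+o(1))\Pr[\tau=Q]=\Theta(1/\sqrt N)$. So the subtracted term is $\Theta(1/k)$, and it equals the cost of giving up $(\frac12+o(1))Q/k$ queries. Let $\alpha$ be the probability of accepting a random permutation. Since $\alpha=\Pr[\text{accept}\mid\tau>Q]$, the advantage is $p(Q)$ minus the \emph{loss}
\[
\Pr[\text{reject},\ \tau\le Q]+\alpha\,p(Q).
\]

\subsection{The distinguisher}

Use the distinguished values and buckets of Section~\ref{sec:find} with $b=2$, but iterate $f$ itself, for $Q$ steps. Every $\Delta$ steps, insert the bucket of the latest distinguished value into a set $M$. An unordered set of about $k$ buckets takes $(1+o(1))k\log k$ bits, so we can afford $\Delta=(1+o(1))Q/k$. A \emph{hit} is a distinguished value whose bucket is already in $M$. Accept if there is a hit in the last $2\Delta$ steps, or if two hits are at most $2\Delta$ steps apart.

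For a permutation, the chain returns to its start with probability $O(Q/N)=o(1/k)$. Until then, each step is a hit with conditional probability at most $\xi=O(k(s-1)/N)=O(k\theta/B)$, and $\Delta\xi=O(1/(k\ell^9))$. Hence $\alpha=O(\Delta\xi+Q\Delta\xi^2)+o(1/k)=o(1/k)$.

For a function, except with probability $o(1/k)$, conditions (c) and (d) hold and the chain does not return to its start. The value inserted at step $a\Delta$ then comes from a step $j_a\in(a\Delta-2h,a\Delta]$. If $j_a\ge\mu$, it recurs at step $j_a+\lambda$. This step is later than $a\Delta$, by the choice of $j_a$, so it is a hit.

Let $\rho=(-\mu-2h)\bmod\Delta$. Taking $a\Delta=\mu+2h+\rho$, we get a hit by step $\tau+2h+\rho$, and another at most $2\Delta$ steps later. So we accept whenever $\tau+2h+\rho\le Q$. Given $\tau=Q-j$ with $0\le j<\Delta+2h$, the residue $\rho$ is $o(1)$-close to uniform. Summing over $j$, the loss is at most $(\frac12+o(1))\Delta\Pr[\tau=Q]$, as required.

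\subsection{The matching lower bound}

Lemma~\ref{lem:main} does not apply here, because a distinguisher may spend its last queries on recomputation even when nothing has happened. We replace the hypothesis on $\beta_t$ by a container argument in the style of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:container}
Let $X\subseteq[N]$, let $(R_y)_{y\in X}$ be sets of size at most $2C$, and let $m\ge1$. There is a list of $2^{O(m\log(C\ell))}$ \emph{containers}, each of density at most $2\ell/k$, with the following property. If $|E|\le m$ and $X_E=\{y\in X:R_y\cap E=\emptyset\}$ has density at most $\ell/k$, then some container contains $X_E$.
\end{lemma}
\begin{proof}
Start with $X'=X$, and repeat the following while $X'$ has density above $2\ell/k$. Call a point \emph{heavy} if it lies in $R_y$ for at least $|X'|/(4m)$ values $y\in X'$. There are at most $8Cm$ heavy points. Record which of them are in $E$, and delete from $X'$ every $y$ whose set contains a recorded point.

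No element of $X_E$ is deleted. At least half of the sets indexed by $X'$ meet $E$, and the points of $E$ that are not heavy account for at most a quarter. So each round deletes at least a quarter of $X'$, and there are $O(\ell)$ rounds. A recorded point is never heavy again. The whole record is thus a choice of at most $m$ out of $O(C\ell m)$ positions, and it determines the final $X'$.
\end{proof}

Consider an optimal distinguisher, which we may take to be deterministic. Its loss is $O(1/k)$, and so $\alpha=O(1/k)$. Fix an integer $L\ge2$, and let $w=L\lceil Q/(kL)\rceil$ and $t=Q-w$. For $0\le j<w$, let $R_j(y)=R(v_{t+j},y,f)$. It makes at most $w-j$ queries, and we regard it as rejecting if $v_{t+j}$ does not exist. Let $a_j$ be the fraction of $i\in[t]$ for which $R_j(y_i)$ accepts.

The measures $\Pr_t,\ldots,\Pr_Q$ are within total variation distance $O(wQ/N)=O(1/k)$ of each other, so under each of them the algorithm accepts with probability $O(1/k)$. By Property~\ref{prop:plant}, the set of $y$ accepted by $R_j$ has expected density $O(1/k)$ under $\Pr_t$, and
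\[
\Pr[\text{accept}\mid\tau=t+j+1]\le\E_ta_j+o(1).
\]
Here the $o(1)$ covers the change of measure, the case $\mu>t$, and acceptance before $v_{t+j}$. We claim that for large $N$,
\begin{equation}\label{eq:half}
\frac1w\sum_{j<w}\E_ta_j\le\frac12+\frac3L .
\end{equation}
This gives a loss of at least $(\frac12-\frac3L-o(1))\,w\Pr[\tau=Q]$, and completes the proof of Theorem~\ref{thm:switch}, as $L$ is arbitrary.

\begin{proof}[Proof of~\eqref{eq:half}]
Suppose it fails. Split $[0,w)$ into $L$ equal blocks, and let $j_l$ maximize $\E_ta_j$ in block $l$. With $\Pr_t$-probability at least $1/L-o(1)$, we have $\frac1L\sum_la_{j_l}\ge\frac12+\frac2L$ while each $R_{j_l}$ accepts a set of density at most $\ell/k$. Call such an $f$ \emph{bad}. A uniform $f$ is then bad with probability $\Omega(1)$. We show that this probability is $o(1)$.

Fix a bad $f$. Let $G$ consist of those $i\le t$ for which some $R_{j_l}(y_i)$ accepts and the real execution does not query $x_i$ after $v_t$. The second condition excludes at most $w$ indices. Assign to $i\in G$ its accepting continuation with the largest $l=l(i)$. This makes at most $d_i=(L+1-l(i))w/L$ queries. As $l(i)$ is at least the number of accepting continuations, $\sum_{i\in G}l(i)/L\ge(\frac12+\frac2L)t-w$. Writing $|G|=\sigma t$, we get $\sigma\ge\frac12$ and, using $2\sigma-1\le\sigma^2$,
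\[
2\sum_{i\in G}d_i\le\Big(2\sigma-1-\frac2L+o(1)\Big)wt\le\Big(1-\frac1L\Big)\sigma^2wt .
\]

Let $C=\lceil\sqrt\ell\,\rceil$, sample $Z$ with density $\theta=C/w$, and let $\gamma>0$ be a small constant. Let $V$ be the set of $i\in G$ with $x_i\in Z$ whose continuation queries at most $(1+\gamma)\theta d_i$ other points of $Z$. Note that $C/L\le\theta d_i\le C$. The inequalities of Markov and Chebyshev show, as in Lemma~\ref{lem:main}, that with probability at least $1/2$, at most $8\theta t$ of $x_1,\ldots,x_t$ lie in $Z$, and
\[
|V|\ge(1-\gamma)\theta\sigma t,\qquad \sum_{i\in V}d_i\le(1+\gamma)\theta\sum_{i\in G}d_i .
\]
Join two indices of $V$ if the continuation of one queries the point of the other. This graph has at most $(1+\gamma)^2\theta^2\sum_{i\in G}d_i$ edges. By Tur\'an's theorem it has an independent set of size at least
\[
\frac{(1-\gamma)^2\theta^2\sigma^2t^2}{8\theta t+(1+\gamma)^2\theta^2(1-1/L)\sigma^2wt}\ \ge\ m:=\lceil(1+1/L)k\rceil,
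\]
when $\gamma$ is small enough, because $\theta w\to\infty$ and $t/w=(1-o(1))k$. Let $E=\{e_1,\ldots,e_m\}$ be the points of $m$ independent indices, and $J$ their ranks in $Z$. The \emph{certificate} consists of $v_t$, $J$, and the step numbers of those $v_{t+j_l}$ that exist. There are $2^{(1+o(1))S}$ possible certificates.

Fix $Z$ and a candidate certificate, generate $f$ as in Property~\ref{prop:resample}, and suppose that the certificate is valid for $f$. The real execution after $v_t$ avoids $E$, so the configurations $v_{t+j_l}$ can be computed from the certificate and $f_0$. For each of them, let $X$ be the set of $y$ for which $R(v_{t+j_l},y,f_0)$ accepts and queries at most $2C$ points of $Z$, and let $R_y$ be the set of these points. Every $y\in X_E$ is also accepted under $f$, so $X_E$ has density at most $\ell/k$. By Lemma~\ref{lem:container} it lies in a container, taken from a list that depends only on $f_0$ and the certificate. Fix the positions of these containers in their lists, in one of $2^{O(Lm\log(C\ell))}=2^{o(S)}$ ways.

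Let $Y_a$ be the union of the containers, together with all $y$ for which $e_a$ is among the first $2C$ points of $Z$ queried by some $R(v_{t+j_l},y,f_0)$. The continuation assigned to $z_a$ avoids $E\setminus\{e_a\}$. If it also avoids $e_a$, then $z_a$ lies in a container. Otherwise it reaches $e_a$ under $f_0$ as well. So $z_a\in Y_a$ for all $a$. The average density of the $Y_a$ is at most $2L\ell/k+2LC/m=k^{-1+o(1)}$. By Property~\ref{prop:resample} and the union bound, $f$ is bad with probability at most $2\cdot2^{(1+o(1))S}k^{-(1-o(1))m}=o(1)$, a contradiction.
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:open}

In the memory range~\eqref{eq:range}, we found the exact asymptotic tradeoff between memory and a fixed waste budget, both for finding and for detecting a collision. We also found the optimal efficiency of detection and the optimal distinguishing advantage at the birthday bound.

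Two constants remain open. The optimal efficiency of finding lies in $[2,2\ln4]$, and the ratio of these bounds is precisely the online checkpointing constant of~\cite{BDD}. It would be interesting to know whether unrestricted algorithms must pay it in full. The constant $\kappa$ in the expected time is known only to lie between $1-o(1)$ and $3\ln4+o(1)$. Our arguments also give no sharp constants for $S=O(\log N)$, the regime of the algorithms of Floyd and Brent.

\end{document}
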